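# Projection Methods for Variant Variational Inequalities with Few Weakly Monotone Directions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of finding $u^*$ with

$$Q(u^*)\in\Omega,\qquad (v-Q(u^*))^Tu^*\ge 0,\qquad \forall v\in\Omega,$$

where $\Omega$ is closed and convex. Let $Q$ be $L$-Lipschitz and $\alpha$-strongly monotone on $R^n$, and put $\kappa=L/\alpha$. To halve the error, He's Goldstein-type method needs $O(\kappa^2)$ evaluations and projections, and extragradient-type methods need $O(\kappa)$. Suppose that, almost everywhere, the symmetric part of the Jacobian of $Q$ has at most $d$ eigenvalues below some $\mu\in[\alpha,L]$. Given these constants and a bound on the error, we halve that bound with $(L/\mu)(3+\ln\kappa)^{O(\ln(d+2))}$ evaluations and projections, independently of $n$. The exceptional eigenvectors are unknown and may change from point to point. For solvable problems with $\alpha=0$ and fixed $d$, the cost of a small residual is polylogarithmic in the accuracy. If strong monotonicity holds modulo one fixed, unknown subspace of dimension $d$, the cost is linear in $d$. At high accuracy and in high dimension, this last bound is within one logarithmic factor of a lower bound for all deterministic methods.

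*Key words:* Variant variational inequality, projection method, deflation, oracle complexity.

## 1. Introduction

Let $\Omega\subset R^n$ be nonempty, closed and convex, with projection $P_\Omega$, and let $Q:R^n\to R^n$. The variant, or inverse, variational inequality asks for a vector $u$ such that

$$Q(u)\in\Omega,\qquad (v-Q(u))^Tu\ge0,\qquad\forall v\in\Omega. \tag{1}$$

He [9] proposed the iteration

$$u^{k+1}=u^k-r(u^k,\beta_k),\qquad r(u,\beta):=\frac1\beta\big(Q(u)-P_\Omega[Q(u)-\beta u]\big). \tag{2}$$

His main theorem gives linear convergence when $Q$ is $L$-Lipschitz and $\alpha$-strongly monotone on a ball about the solution and $\beta_k\equiv\beta>L^2/(2\alpha)$. Its best contraction factor is $\sqrt{1-\kappa^{-2}}$, where $\kappa=L/\alpha$.

Iteration (2) is a forward–backward splitting, so later splitting methods apply to (1). They reduce the error by a factor $\varepsilon$ in $O(\kappa\ln(1/\varepsilon))$ steps [13]. In high dimension this order is optimal in terms of $\kappa$ alone [2,14,17]. Cutting plane methods replace $\kappa$ by the dimension, up to logarithms [15]. For merely monotone mappings, the optimal dimension-free residual after $k$ steps has order $1/k$ [5,12,19]. Recent work on inverse problems includes [8,18]. Faster rates are known when a gradient part of the mapping can be evaluated separately [11], or, for equations with a Lipschitz Jacobian, after a number of steps of order $n$ [10].

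The constant $\alpha$ is determined by the worst direction at the worst point. This paper shows that a few bad directions at each point cost only logarithmic factors.

Throughout, $Q$ is monotone and $L$-Lipschitz on all of $R^n$. Problem (1) has a solution $u^*$, and we know a point $c$ and a number $R>0$ with $\|c-u^*\|\le R$. For $0<\mu\le L$ and an integer $d\ge0$, both known, we consider two conditions.

**(A)** There is a subspace $V$ with $\dim V\le d$ such that
$$(u-u')^T(Q(u)-Q(u'))\ge\mu\,\mathrm{dist}(u-u',V)^2,\qquad\forall u,u'\in R^n.$$

**(B)** For almost every $u$, the matrix $S(u):=\frac12(Q'(u)+Q'(u)^T)$ has at most $d$ eigenvalues smaller than $\mu$, counted with multiplicity.

Condition (A) implies (B). For $d=0$ both say that $Q$ is $\mu$-strongly monotone. Our methods use neither $V$ nor derivatives. Their *cost* is the number of evaluations of $Q$ and projections on $\Omega$. The letter $C$ denotes absolute constants.

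The main result is Theorem 2. Under (B) and $\alpha$-strong monotonicity with $\alpha\le\mu$, it replaces the factor $\kappa$ in the known bounds by

$$\frac L\mu\,(3+\ln\kappa)^{C\ln(d+2)}.$$

For fixed $d$ and $L/\mu$, the dependence on $\kappa$ thus drops from linear to polylogarithmic. Corollary 2 removes strong monotonicity, and Corollary 3 replaces $L/\mu$ by its square root for gradient mappings. Under (A), Theorem 1 gives a bound linear in $d$, and Theorem 3 gives the corresponding lower bound.

The closest earlier work is as follows. For linear systems, the mild effect of isolated small eigenvalues on conjugate gradients is classical [1]. The recursive projection method of Shroff and Keller [16] detects a slow subspace of a smooth iteration and treats it separately; its analysis is local. Cutting planes on a *given* small block of variables are combined with an inner first-order method in [6]. Method I below uses both ideas. To our knowledge, global dimension-free bounds of the above kind are new for nonlinear mappings with unknown weak directions. The main new ingredients are Lemma 2 and the recursion in Method II.

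## 2. Motivation and the Methods

Define
$$N(u):=\{-v \mid v\in\Omega,\ (v'-v)^Tu\ge0\ \ \forall v'\in\Omega\}.$$
This is the subdifferential of $u\mapsto\sup_{v\in\Omega}(-v^Tu)$, so it is monotone. The projection inequality gives

$$v=P_\Omega(-\beta z)\quad\Longrightarrow\quad -v\in N(z+v/\beta). \tag{3}$$

For a monotone Lipschitz mapping $G$, call $(u,f)$ a *pair for $G$* if $f\in G(u)+N(u)$. Call $u$ a *solution for $G$* if $(u,0)$ is a pair. The solutions for $Q$ are those of (1). If $G$ is strongly monotone, there is exactly one solution, since the step (2) for $G$ is a contraction for large $\beta$. Any two pairs satisfy

$$(f-f')^T(u-u')\ge(G(u)-G(u'))^T(u-u'). \tag{4}$$

For a pair for $Q$, the vector $v=Q(u)-f$ satisfies $v=P_\Omega(v-\beta u)$. Since $I-P_\Omega$ is nonexpansive, $\|r(u,\beta)\|\le\|f\|/\beta$ for every $\beta>0$. Thus $\|f\|$ controls the residue in (2).

Pairs will be produced by the anchored extragradient scheme of [12,19], in the composite form of [5]. Starting from $u_0$, the *anchored steps* for $G$ are

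$$\begin{aligned}
p_t&=\frac{tu_t+u_0}{t+1},& y_t&=p_t-\frac{t f_t}{(t+1)\beta},& v_{t+1}&=P_\Omega[G(y_t)-\beta p_t],\\
u_{t+1}&=p_t-\frac{G(y_t)-v_{t+1}}{\beta},& f_{t+1}&=G(u_{t+1})-v_{t+1},
\end{aligned} \tag{5}$$

where $tf_t=0$ for $t=0$. The first step has the form (2). By (3), $(u_t,f_t)$ is a pair for every $t\ge1$.

Our first method collects the directions along which (5) is slow in a subspace $W$. It adds a penalty on $W$ and moves the centre of that penalty by cutting planes. The cuts remain valid when $W$ grows.

**Method I** (for (A), with tolerance $0<\lambda\le\mu$)

Put $\beta=6L$ and $m=\lceil54\beta/\mu\rceil$. Let $(\hat u,\hat f)$ result from one anchored step for $Q$ from $c$. Maintain an orthonormal list $w_1,\dots,w_p$, initially empty, with span $W$. Let $\Gamma$ be the ball of radius $2R$ about the origin of $R^{3d}$.

*Step 1.* Let $\xi$ be the centre of gravity of $\Gamma$, and put $x=\sum_{i\le p}\xi_iw_i$.

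*Step 2.* Define $g(u)=\mu(x-P_W(u-c))$ and $G=Q-g$. Set $(u,e)=(\hat u,\hat f-g(\hat u))$.

*Step 3.* Go to Step 4 if
$$\|e\|\,(R+\|u-c\|)\le\lambda^2R^2/(8\mu). \tag{6}$$
Otherwise take $m$ anchored steps for $G$ from $u$, obtaining $(u',e')$, and put $s=u'-u$. If
$$(e'-e)^Ts<\mu\|s\|^2/9, \tag{7}$$
append the normalization of $s-P_Ws$ to the list and go to Step 2. If not, set $(u,e)=(u',e')$ and repeat Step 3.

*Step 4.* If $\|g(u)\|\le\lambda R/2$, return the pair $(u,e+g(u))$ for $Q$. Otherwise replace $\Gamma$ by
$$\Big\{\zeta\in\Gamma\ \Big|\ \sum_{i\le p}(\zeta_i-\xi_i)\,w_i^Tg(u)\le0\Big\}$$
and go to Step 1.

Under (B), no single small subspace need contain all weak directions. However, the solutions of nearby regularized problems still lie close to a $d$-dimensional plane. The second method exploits this at $O(\ln(3+\ln\kappa))$ levels of regularization.

Let $Q$ be $\alpha$-strongly monotone, with $0<\alpha\le\mu$. Put

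$$\nu=\frac{\mu}{4(d+2)^7},\qquad K_j=4^{(16/15)^j},\qquad\gamma_j=\nu K_j^{-15}.$$

Then $\gamma_{j+1}=\gamma_j/K_j$ and $\sum_{j\ge0}\gamma_j\le L$. Let $J$ be the least index with $\gamma_J\le\alpha$. A *problem of level $j$* is a triple $(G,E,W)$, where $E$ is a symmetric matrix, $W$ is a subspace, and, for some vector $b$,

$$G(u)=Q(u)+(E-\alpha I)u+b,\qquad 0\preceq E-\alpha I\preceq\sum_{i\ge j}\gamma_i\,I,\qquad E\succeq\gamma_j(I-P_W). \tag{8}$$

Write $\|h\|_E^2=h^TEh$. Such a $G$ is $2L$-Lipschitz and satisfies

$$(G(u)-G(u'))^T(u-u')\ge\|u-u'\|_E^2. \tag{9}$$

In the following procedures, the last two arguments are a starting point and a bound for its distance to the solution in the norm $\|\cdot\|_E$.

**Method II** (for (B))

$\mathrm{Solve}_0(G,E,W;z,\rho)$. Apply Method I to $G$ with $(2L,\gamma_0,\dim W,z,\rho/\sqrt\alpha)$ in place of $(L,\mu,d,c,R)$, and with $\lambda=\min\{\alpha/4,\gamma_0\}$. Return the resulting point.

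$\mathrm{Solve}_{j+1}(G,E,W_0;z,\rho)$. Set $W=W_0$ and repeat the following pass.

1. Put $P=I-P_W$, $G_W(u)=G(u)+\gamma_jP(u-z)$ and $E_W=E+\gamma_jP$.
2. Set $\tilde u=z$. For $i=0,\dots,7$, replace $\tilde u$ by $\mathrm{Solve}_j(G_W,E_W,W;\tilde u,K_j^{1-i}\rho)$.
3. If $\|P(\tilde u-z)\|\le K_j^{-5}\rho/\sqrt{\gamma_{j+1}}$, return $\tilde u$. Otherwise replace $W$ by $W+\mathrm{span}\{\tilde u-z\}$.

The iterates of Method II are
$$u^0=c,\qquad u^{k+1}=\mathrm{Solve}_J\big(Q,\alpha I,\{0\};u^k,4^{-k}\sqrt\alpha\,R\big).$$

## 3. Some Lemmas

The first lemma is the potential argument of [5,12]. We prove it because we need a form that does not presuppose a solution.

**Lemma 1.** *Let $G$ be monotone and $(\beta/3)$-Lipschitz. For $t\ge1$, the steps (5) satisfy*
$$t\|f_t\|^2\le2\beta f_t^T(u_0-u_t). \tag{10}$$
*If $\bar u$ is a solution for $G$, then $\|f_t\|\le2\beta\|u_0-\bar u\|/t$.*

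*Proof.* Put $g_t=tf_t/\beta$, $a_t=u_t-u_0$, and
$$\Delta=g_{t+1}-g_t,\qquad e=(t+1)(G(u_{t+1})-G(y_t))/\beta,\qquad s=g_{t+1}-e.$$
By (5), $(t+1)(u_{t+1}-y_t)=e-\Delta$. Hence $\|e\|\le\|e-\Delta\|/3$, and so $\|e\|\le\|\Delta\|/2$. Also $(t+1)a_{t+1}-ta_t=-s$, which gives
$$t(a_{t+1}-a_t)=-s-a_{t+1},\qquad (t+1)(a_{t+1}-a_t)=-s-a_t.$$
Multiplying $(f_{t+1}-f_t)^T(a_{t+1}-a_t)\ge0$ by $t(t+1)/\beta$, we obtain
$$g_{t+1}^Ta_{t+1}-g_t^Ta_t\le-\Delta^Ts.$$
For $t=0$ this holds with equality. Therefore $\Phi_t:=g_t^Ta_t+\frac12\|g_t\|^2$ satisfies
$$\Phi_{t+1}-\Phi_t\le\Delta^Te-\tfrac12\|\Delta\|^2\le0.$$
Since $\Phi_0=0$, (10) follows. For the last assertion, combine (10) with $f_t^T(u_t-\bar u)\ge0$. ∎

The next lemma turns the pointwise condition (B) into a statement about distant points. Write
$$D(u,u'):=(u-u')^T(Q(u)-Q(u'))\ge0.$$

**Lemma 2.** *Let (B) hold, and let $X$ be a finite set with $D(u,u')\le\delta$ for all $u,u'\in X$. Then $X$ lies within distance $\sqrt{\delta/\nu}$ of an affine subspace of dimension at most $d$.*

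*Proof.* We may assume that $X$ is not contained in such a subspace. Choose $u_1,\dots,u_{d+1}\in X$ spanning a simplex of largest $d$-dimensional volume (any point if $d=0$). Let $u_0\in X$ have distance $h>0$ from their affine hull. We must show that $h^2\le\delta/\nu$. The facet opposite $u_0$ is a largest facet of the simplex with vertices $u_0,\dots,u_{d+1}$. Hence every height of this simplex is at least $h$.

For any convex combination $p=\sum t_ip_i$, expansion gives
$$\sum_it_iD(p,p_i)=\sum_it_i(p_i-p)^TQ(p_i)=\frac12\sum_{i,l}t_it_lD(p_i,p_l). \tag{11}$$
This is the computation behind the transportation formula of [4].

Put $q=d+2$ and $\tau=1/(2q)$. Let $\Sigma$ consist of the points of the simplex whose barycentric coordinates are all at least $\tau$. For $p\in\Sigma$, (11) gives $D(p,u_i)\le q\delta$ for all $i$. Every $p'\in\Sigma$ is a convex combination of $p,u_0,\dots,u_{d+1}$ with weight $\tau$ on $p$. A second use of (11) gives
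$$D(p',p)\le q^2\delta,\qquad\forall p,p'\in\Sigma. \tag{12}$$

Put $b_i=\tau(u_i-u_0)$ for $1\le i\le d+1$, and let $Y$ be their span. The parallelepiped
$$\Pi=\Big\{u_0+\sum_is_ib_i\ \Big|\ 1\le s_i\le2\Big\}$$
lies in $\Sigma$, because $1-2\tau(d+1)\ge\tau$.

Almost everywhere, $S(u)\succeq0$. Since $\dim Y=d+1$, (B) shows that $Y$ contains a unit vector $w$ with $w^TS(u)w\ge\mu$. Thus $\mathrm{tr}(P_YS(u))\ge\mu$ almost everywhere. Both properties are preserved by averaging.

Let $Q_\sigma$ be a mollification of $Q$, and let $\bar S$ be the mean over $\Pi$ of the symmetric part of $Q_\sigma'$. Then $\bar S\succeq0$ and $\mathrm{tr}(P_Y\bar S)\ge\mu$. Integrating along segments parallel to $b_i$ and using (12), we get
$$b_i^T\bar Sb_i\le q^2\delta+o(1)\qquad(\sigma\to0).$$

The distance of $b_i$ from the span of the other $b_l$ is at least $\tau h$. So a unit vector $w=\sum\omega_ib_i$ has $|\omega_i|\le2q/h$. The triangle inequality for the seminorm defined by $\bar S$ yields
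$$(w^T\bar Sw)^{1/2}\le2q^3\sqrt\delta/h+o(1).$$
Sum the squares over an orthonormal basis of $Y$ and let $\sigma\to0$. This gives $\mu\le4q^7\delta/h^2$, as required. ∎

**Lemma 3.** *Let $a_1,\dots,a_k$ have norm at most $A$ and lie within distance $\theta>0$ of a subspace of dimension at most $q$, where $1\le q<k$. Suppose that each $a_i$ has distance at least $h$ from the span of its predecessors. Then*
$$(h/\theta)^{2k}\le2^k(A/\theta)^{2q}.$$

*Proof.* Let $M$ have columns $a_i$, so that $\det(M^TM)\ge h^{2k}$. Let $P$ project on the subspace. Choose an orthonormal basis $y_1,\dots,y_k$ of $R^k$ with $PMy_i=0$ for $i>q$. Then
$$\sum_{i\le q}\|My_i\|^2\le kA^2,\qquad\sum_{i>q}\|My_i\|^2\le k\theta^2.$$
Hadamard's inequality and the arithmetic–geometric mean inequality give
$$\det(M^TM)\le\Big(\frac{kA^2}q\Big)^q\Big(\frac{k\theta^2}{k-q}\Big)^{k-q}\le2^kA^{2q}\theta^{2(k-q)}.\qquad∎$$

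## 4. Convergence

We shall use Grünbaum's theorem [7]: a half-space whose boundary passes through the centre of gravity of a convex body contains at most the fraction $1-\exp(-1)$ of its volume.

**Theorem 1.** *Let (A) hold and let $0<\lambda\le\mu$. Method I returns a pair $(u,f)$ for $Q$ with $\|f\|\le\lambda R$ at cost at most*
$$C\,\frac L\mu\,\ln\frac{2L}\lambda\,\Big(1+d\ln\frac{2\mu}\lambda\Big). \tag{13}$$

*Proof.* Each $G$ in Step 2 is monotone and $2L$-Lipschitz, so Lemma 1 applies.

*The length of the list.* By (4) and (A),
$$(e'-e)^Ts\ge\mu\,\mathrm{dist}(s,V)^2+\mu\|P_Ws\|^2.$$
If (7) holds, then $s\ne0$, and both $\mathrm{dist}(s,V)$ and $\|P_Ws\|$ are less than $\|s\|/3$. Consequently
$$\|P_V(s-P_Ws)\|\ge\frac{\sqrt8-1}{3}\|s\|>\frac{\|s\|}{\sqrt3}.$$
The appended unit vector $w$ is therefore well defined and has $\|P_Vw\|^2>1/3$. An orthonormal list satisfies $\sum\|P_Vw_i\|^2\le d$. Hence at most $3d$ vectors are appended.

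*The repetitions of Step 3.* Lemma 1 gives $\|\hat f\|\le12LR$. From $\beta(c-\hat u)=\hat f+Q(c)-Q(\hat u)$ we get $\|\hat u-c\|\le3R$. Since $\|x\|\le2R$, Step 2 starts with $\|e\|\le17LR$.

Suppose that (7) fails. By (10) and the choice of $m$,
$$3\|e'\|\le\mu\|s\|/9\le\|e\|+\|e'\|.$$
Thus $\|e'\|\le\|e\|/2$ and $\|s\|\le27\|e\|/(2\mu)$. After $i$ consecutive repetitions of this kind,
$$\|e\|\le17\cdot2^{-i}LR,\qquad R+\|u-c\|\le463LR/\mu.$$
So (6) holds as soon as $i\ge16+2\log_2(L/\lambda)$. The cost from a visit to Step 2 until the next appended vector or visit to Step 4 is therefore at most $C(L/\mu)\ln(2L/\lambda)$.

*The cuts.* At Step 4 write $g=g(u)\in W$. If the method returns, (6) gives $\|e+g\|\le\lambda R$. If $d=0$, then $g=0$ and it returns at once.

Otherwise suppose that $\|g\|>\lambda R/2$. Since $(u,e+g)$ is a pair for $Q$, (4) and (6) imply $g^T(u-u^*)\ge-\lambda^2R^2/(8\mu)$. Moreover $g^T(x-(u-c))=\|g\|^2/\mu$. Adding these relations gives
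$$g^T\big(x-(u^*-c)\big)\ge\frac{\|g\|^2}{2\mu}\ge\frac{\lambda R}{4\mu}\|g\|. \tag{14}$$

At Step 1, $\Gamma$ is invariant under a change of sign of any coordinate with index greater than $p$. Hence $\xi_i=0$ for these indices, and $x=\sum_{i\le p}\xi_iw_i$ remains true when the list grows.

Consider the moment after $k$ cuts. Define $\xi_i^*=w_i^T(u^*-c)$ for the vectors then in the list, and $\xi_i^*=0$ for the other indices. By (14), the ball of radius $\lambda R/(4\mu)$ about $\xi^*$ satisfies all $k$ cuts. It also lies in the initial ball. Grünbaum's theorem gives
$$(\lambda/(8\mu))^{3d}\le(1-\exp(-1))^k,$$
so $k\le9d\ln(8\mu/\lambda)$. Step 2 is thus visited at most $1+3d+9d\ln(8\mu/\lambda)$ times, and (13) follows. ∎

**Corollary 1.** *Let (A) hold and let $Q$ be $\alpha$-strongly monotone, $0<\alpha\le\mu$. For $0<\varepsilon<1$, a point with $\|u-u^*\|\le\varepsilon R$ can be found at cost at most*
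$$C\,\frac L\mu\,\big(1+d\ln(2\kappa)\big)\ln\frac{2\kappa}\varepsilon.$$

*Proof.* By (4), every pair for $Q$ has $\|u-u^*\|\le\|f\|/\alpha$. A run of Method I with $\lambda=\alpha/(2\kappa)$ therefore divides the distance bound by $2\kappa$. Perform $\lceil\ln(1/\varepsilon)/\ln(2\kappa)\rceil$ successive runs. ∎

We come to the main result, in which the weak directions may depend on the point.

**Theorem 2.** *Let (B) hold and let $Q$ be $\alpha$-strongly monotone, $0<\alpha\le\mu$. The iterates of Method II satisfy*
$$\|u^k-u^*\|\le4^{-k}R,\qquad\|r(u^k,\beta)\|\le(1+L/\beta)\,4^{-k}R\quad(\beta>0),$$
*and each iteration has cost at most*
$$\frac L\mu\,(3+\ln\kappa)^{C\ln(d+2)}. \tag{15}$$

*Proof.* We prove the following by induction on $j$. If $(G,E,W)$ has level $j$ and its solution $\bar u$ satisfies $\|z-\bar u\|_E\le\rho$, then $\mathrm{Solve}_j$ returns a point $u$ with
$$\|u-\bar u\|_E\le\rho/K_j. \tag{16}$$

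Let $j=0$. By (8) and (9), $G$ satisfies (A) with subspace $W$ and modulus $\gamma_0$. Also $\|z-\bar u\|\le\rho/\sqrt\alpha$. Theorem 1 supplies a pair with $\|f\|\le\sqrt\alpha\,\rho/4$. Then
$$\|u-\bar u\|_E^2\le f^T(u-\bar u)\le\frac\rho4\|u-\bar u\|_E,$$
which is (16).

Now consider $\mathrm{Solve}_{j+1}(G,E,W_0;z,\rho)$. Write
$$K=K_j\ge4,\qquad\gamma=\gamma_j,\qquad a=\rho/\sqrt{\gamma_{j+1}},\qquad P_0=I-P_{W_0}.$$
Then $\gamma a^2=K\rho^2$. In every pass $W\supset W_0$, so (8) gives
$$\|Ph\|\le\|P_0h\|\le\frac a\rho\|h\|_E,\qquad\forall h\in R^n. \tag{17}$$

*The regularized solutions.* The triple $(G_W,E_W,W)$ has level $j$. Let $u_W$ be its solution and put $y_W=P(u_W-z)$. Then $(u_W,-\gamma y_W)$ is a pair for $G$. By (4), (9) and (17),
$$\|u_W-\bar u\|_E^2\le\gamma\,y_W^T\big(P(\bar u-z)-y_W\big)\le\gamma\|y_W\|\,(a-\|y_W\|). \tag{18}$$
It follows that
$$\|y_W\|\le a,\qquad\|u_W-\bar u\|_E\le\tfrac12\sqrt K\rho,\qquad\|u_W-z\|_E\le\sqrt K\rho. \tag{19}$$
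In particular,
$$\|u_W-z\|_{E_W}^2\le K\rho^2+\gamma a^2\le K^2\rho^2.$$
The induction hypothesis therefore applies to the eight successive calls and yields
$$\|\tilde u-u_W\|_E\le\|\tilde u-u_W\|_{E_W}\le K^{-7}\rho. \tag{20}$$

*Accuracy on return.* If the stopping test holds, (17) and (20) give $\|y_W\|\le2K^{-5}a$. By (18) and (20),
$$\|\tilde u-\bar u\|_E\le(\sqrt2K^{-2}+K^{-7})\rho\le K^{-3/2}\rho\le\rho/K_{j+1}.$$

*The number of passes.* Suppose that the first $k$ passes all enlarge $W$. Let $W,W'$ be the subspaces used in any two of them. Both $y_W$ and $y_{W'}$ are orthogonal to $W_0$, and $E-\alpha I\succeq0$. Hence (4), (17) and (19) imply
$$D(u_W,u_{W'})\le\gamma\|y_W-y_{W'}\|\,\|P_0(u_W-u_{W'})\|\le2\sqrt K\,\gamma a^2\le\nu K^{-14}a^2.$$
By Lemma 2, the $k$ points $u_W$ lie within $K^{-7}a$ of an affine subspace of dimension at most $d$.

Let $a_i$ be the vector $P_0(\tilde u-z)$ of the $i$-th pass. By (17) and (20), all $a_i$ lie within $\theta=2K^{-7}a$ of a linear subspace of dimension at most $d+1$. By (19), their norms are at most $(\sqrt K+K^{-7})a\le Ka$. The subspace used in the $i$-th pass is $W_0+\mathrm{span}\{a_1,\dots,a_{i-1}\}$. Since the stopping test fails, $a_i$ has distance more than $K^{-5}a$ from the span of its predecessors.

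If $k>d+1$, Lemma 3 now gives
$$K^{2k}\le(K^4/8)^k\le K^{16(d+1)}.$$
Thus $k\le8(d+1)$ in all cases. The procedure terminates, and the induction is complete.

*Convergence and cost.* The triple $(Q,\alpha I,\{0\})$ has level $J$, and $K_J\ge4$. So (16) gives the bound on $\|u^k-u^*\|$. Since $P_\Omega$ and $I-P_\Omega$ are nonexpansive, $r(\cdot,\beta)$ is $(1+L/\beta)$-Lipschitz. This gives the bound on the residue.

Put $\ell=3+\ln\kappa$. If $J\ge1$, then $K_{J-1}^{15}<\nu/\alpha\le\kappa$, so $(16/15)^{J-1}\le\ell$. Hence $J\le1+16\ln\ell$.

Each $\mathrm{Solve}_{j+1}$ makes at most $72(d+1)$ calls to $\mathrm{Solve}_j$ and adds at most $8(d+1)$ dimensions. At level $0$ we therefore have $\dim W\le8(d+1)J$. At that level,
$$L/\gamma_0=4^{16}(d+2)^7L/\mu,\qquad L/\lambda\le4^{16}(d+2)^7\kappa.$$
By Theorem 1, one call of $\mathrm{Solve}_0$ costs at most $C(L/\mu)(d+2)^{10}\ell^3$. An iteration of Method II thus costs at most
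$$C\,\frac L\mu\,(d+2)^{10}\ell^3\,\big(72(d+1)\big)^{1+16\ln\ell}.$$
Since $\ell\ge3$ and $(d+2)^{\ln\ell}=\ell^{\ln(d+2)}$, this is bounded by (15). ∎

**Corollary 2.** *Let (B) hold, with $Q$ merely monotone, and let $0<\lambda\le\mu$. A pair for $Q$ with $\|f\|\le\lambda R$ can be found at cost at most*
$$\frac L\mu\Big(3+\ln\frac L\lambda\Big)^{C\ln(d+2)}.$$

*Proof.* The mapping $Q_\lambda(u)=Q(u)+\frac\lambda2(u-c)$ satisfies (B), is $2L$-Lipschitz and is $\frac\lambda2$-strongly monotone. By (4), its solution $u_\lambda$ satisfies $(c-u_\lambda)^T(u_\lambda-u^*)\ge0$. Hence $\|u_\lambda-c\|\le R$.

After $O(\ln(2L/\lambda))$ iterations, Method II for $Q_\lambda$ is within $\lambda R/(48L)$ of $u_\lambda$. One anchored step with $\beta=6L$ then gives a pair $(u,e)$ for $Q_\lambda$ with $\|e\|\le\lambda R/4$, and so $\|u-u_\lambda\|\le R/2$. Take $f=e-\frac\lambda2(u-c)$. ∎

Without (B), the optimal dimension-free cost of this task has order $L/\lambda$ [5,19].

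He treats gradient mappings in a second theorem. For them our bounds improve as follows.

**Corollary 3.** *Suppose also that $Q$ is the gradient of a convex function. After a modification of $\mathrm{Solve}_0$, Theorem 2 and Corollary 2 hold with $\sqrt{L/\mu}$ in place of the factor $L/\mu$.*

*Proof.* In $\mathrm{Solve}_0$ the subspace in (A) is known. Start Method I with an orthonormal basis of that subspace in the list. The mapping in Step 2 is then a $4L$-Lipschitz gradient and is $\gamma_0$-strongly monotone. Its solution minimizes a $\gamma_0$-strongly convex composite function whose proximal step is given by (3).

For a gradient with Lipschitz constant $L'$, $t$ steps of FISTA started at distance $\Delta$ from a minimizer leave an objective error at most $2L'\Delta^2/(t+1)^2$ [3, Theorem 10.34]. So $O(\sqrt{L/\gamma_0})$ steps halve the distance to the solution.

Let $R$ and $\lambda$ be the parameters of this run of Method I. The initial pair in Step 2 shows that the solution is within $CLR/\gamma_0$ of $\hat u$. By Lemma 1, $O(\ln(2L/\lambda))$ halvings and one anchored step give a pair satisfying (6). Use this computation in place of Step 3. The count of cuts and the recursion are unchanged. ∎

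## 5. Examples of Applications

The least distance problem $\min\{\frac12\|x-x_0\|^2\mid Ax\in\Omega\}$ leads in [9] to (1) with $Q(u)=AA^Tu+Ax_0$. Here $\alpha$ is the smallest eigenvalue of $AA^T$, so a single redundant row of $A$ makes it zero. Condition (A) holds with $\mu$ equal to the $(d+1)$-st smallest eigenvalue whenever that is positive. Theorem 1 therefore handles $d$ redundant or nearly redundant rows without locating them in advance.

The next example separates (A) from (B). Fix $0<\alpha\le1/4$. Choose a smooth function $\chi:[0,\infty)\to[0,1]$ with compact support, equal to $1$ near $0$, and satisfying $t|\chi'(t)|\le\alpha$. Let $e_i$ be the coordinate vectors. Take $c_1,\dots,c_n$ so far apart that the summands below have disjoint supports, and put

$$Q(u)=u-(1-2\alpha)\sum_{i=1}^n\chi(\|u-c_i\|)\,e_ie_i^T(u-c_i).$$

At each point, $Q'(u)$ differs by at most $\alpha$ in norm from a matrix $I-se_ie_i^T$ with $0\le s\le1-2\alpha$. Thus $Q$ is $2$-Lipschitz and $\alpha$-strongly monotone, and (B) holds with $d=1$ and $\mu=3/4$.

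Near $c_i$, the modulus in the direction $e_i$ is $2\alpha$. Since $\sum_i\mathrm{dist}(e_i,V)^2=n-\dim V$, condition (A) with $d\le n/2$ forces $\mu\le4\alpha$. The splitting and cutting plane bounds quoted in Section 1 are at least of order $\min\{1/\alpha,n\}$ for this mapping. For every $n$ and $\Omega$, the cost in Theorem 2 is a fixed power of $3+\ln(2/\alpha)$ per iteration.

## 6. A Lower Bound

We use Nemirovsky's rotation argument [14] with a matrix adapted to (A). For $\Omega=\{0\}$, the pairs for $Q$ are simply $(u,Q(u))$.

**Theorem 3.** *Let $d\ge1$, $\mu\le L/6$ and $0<\lambda\le\mu/(20d)$. Suppose that*
$$2k+3\le\frac{dL}{6\mu}\ln\frac\mu{20d\lambda},\qquad n\ge d+2k+3.$$
*Take $\Omega=\{0\}$, and consider any deterministic method that accesses $Q$ through at most $k$ evaluations. There is an affine, strongly monotone, $L$-Lipschitz $Q$ satisfying (A), with $\|u^*\|\le R$, for which the output $u$ has $\|Q(u)\|>\lambda R$.*

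*Proof.* By scaling, assume that $L=2$ and $R=1$, so $\mu\le1/3$. Put $\eta=5d\lambda\le\mu/4$. Let $Z_m$ be the shift on $R^m$, with $Z_me_i=e_{i+1}$ for $i<m$ and $Z_me_m=0$. Define
$$A=\mathrm{diag}\big(\eta(I-Z_d),\ I-(1-\mu)Z_{n-d}\big),\qquad b=\Big(\frac\eta{2\sqrt d}\,e_1,\ \frac{\sqrt\mu}2\,e_1\Big).$$
Then $\|A\|\le2$ and $A+A^T$ is positive definite. Condition (A) holds for $A$, with $V$ the first block. Each block of $A^{-1}b$ has norm at most $1/2$.

*A polynomial estimate.* Let $p$ be a real polynomial of degree at most $2k+2$ with $p(0)=1$. We claim that $\|p(A)b\|>\lambda$.

Write $p(1-(1-\mu)w)=\sum a_jw^j$. The second block of $p(A)b$ has norm $\frac12(\mu\sum a_j^2)^{1/2}$. If $\sum a_j^2\ge\mu$, this is at least $\mu/2>\lambda$.

Otherwise put $\sigma=(1+\mu)/(1-\mu)$. Then $\sigma^2-1\ge4\mu$ and $\ln\sigma\le3\mu$. For complex $z$ with $|z|\le\mu$, the Cauchy–Schwarz inequality and the assumption on $k$ give
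$$|p(z)|\le\Big(\mu\sum_{j=0}^{2k+2}\sigma^{2j}\Big)^{1/2}\le\frac12\sigma^{2k+3}\le\frac12\Big(\frac\mu{4\eta}\Big)^d.$$
Write $p(\eta(1-w))=\sum q_jw^j$. Cauchy's estimate on $|w|=\mu/(2\eta)$ yields
$$\sum_{j\ge d}|q_j|\le\frac12\Big(\frac\mu{4\eta}\Big)^d\sum_{j\ge d}\Big(\frac{2\eta}\mu\Big)^j\le\frac12.$$
Since $\sum q_j=p(0)=1$, we get $\sum_{j<d}q_j^2\ge1/(4d)$. The first block of $p(A)b$ then has norm at least $\eta/(4d)>\lambda$. This proves the claim.

*The rotation.* The vectors $b,Ab,\dots,A^{2k+2}b$ are independent, as their second blocks show. Orthonormalize them in this order to obtain $z_1,\dots,z_{2k+3}$. We construct an orthogonal matrix $O$ and take $Q(u)=O(AO^Tu-b)$.

Choose the unit vector $o_1=Oz_1$ arbitrarily. Before the $i$-th query $x_i$, orthonormal vectors $o_l=Oz_l$ have been fixed for $l\le2i-1$. Extend them by $o_{2i}$ so that $x_i\in\mathrm{span}\{o_1,\dots,o_{2i}\}$, and then by any $o_{2i+1}$. Now $AO^Tx_i-b$ is a known vector in $\mathrm{span}\{z_1,\dots,z_{2i+1}\}$. Hence $Q(x_i)$ is determined, however $O$ is completed.

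Treat the output $u$ as one more query, and complete $O$. Then $O^Tu=s(A)b$ with $\deg s\le2k+1$. For $p(z)=1-zs(z)$ we obtain $\|Q(u)\|=\|p(A)b\|>\lambda$. ∎

Suppose that $d\ge1$, $\mu\le L/6$ and $\lambda\le\mu/(400d^2)$. In high dimension, Theorem 3 then gives a lower bound of order $d(L/\mu)\ln(\mu/\lambda)$. Thus (13) is optimal within a factor $O(\ln(2L/\lambda))$. Since (A) implies (B), Corollary 2 is optimal for each fixed $d\ge1$ within a power of that logarithm.

**Concluding remark.** These results concern the number of evaluations and projections. The absolute constants are large, no numerical tests are reported, and we do not count the arithmetic for centres of gravity. The hypotheses are imposed on $R^n$, whereas [9] imposes them on a ball. We do not know whether the last logarithmic gap in Theorem 1 can be closed, or whether the exponent in (15) must grow with $d$.
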